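# A Sharp Bound on the First-Order Residual of a General Class of Trust-Region-Based Algorithms Without Assuming Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the trust-region-based algorithms of Dennis, El-Alem, and Maciel for equality constrained optimization. El-Alem proved, without regularity, that a subsequence of the iterates satisfies one of four stationary conditions in the limit. Two of these, the Mayer-Bliss conditions, can hold whatever the objective function is. We bound the first-order residual in these cases as well.

We keep El-Alem's boundedness assumptions and add a bound on the multiplier step, which holds for fixed multipliers and can always be enforced. If the quasi-normal component uses at most a fraction $\tau$ of the trust-region radius, then the limit inferior of the norm of the projected gradient is $O(\sqrt\tau)$, whether or not the iterates approach feasibility. For Byrd-Omojokun steps with linear models and fixed multipliers, the bound is $\tau$ times the norm of the gradient of the Lagrangian. Both the order $\sqrt\tau$ and the factor $\tau$ are best possible. Under the same assumptions, if the fraction depends on the gradient of the infeasibility, then the Mayer-Bliss alternatives can be deleted from the theory if and only if the fraction tends to zero with that gradient. We also give conditions under which the multiplier bound is unnecessary, and conditions under which the conclusions apply to every limit point.

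**Key Words:** Equality constrained problems, global convergence, regularity assumption, Mayer-Bliss points, first-order residual, quasi-normal step, trust region.

**Abbreviated Title:** The First-Order Residual Without Regularity.

**AMS(MOS) subject classification:** 65K05, 90C30, 90C55.

## 1 Introduction

Many trust-region algorithms for the problem

$$\text{(EQ)}\equiv\begin{cases}\textit{minimize} & f(x)\\ \textit{subject to} & C(x)=0,\end{cases}$$

where $f:\Re^n\to\Re$ and $C:\Re^n\to\Re^m$, build their steps from two components. One reduces the linearized infeasibility inside a fraction $\tau$ of the trust region. The other reduces a model of the Lagrangian in the null space of $\nabla C(x)^T$. The idea is due to Byrd (1987)[6] and Omojokun (1989)[16]. Dennis, El-Alem, and Maciel (1997)[10] proved global convergence for a general class of such algorithms when the gradients of the constraints are linearly independent.

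El-Alem (1997)[11] removed this regularity assumption. His Theorem 5.1 states that some subsequence of the iterates satisfies, in the limit, the first-order conditions, the infeasible first-order conditions, the feasible Mayer-Bliss (Fritz John) conditions, or the infeasible Mayer-Bliss conditions. The last two alternatives need not say anything about $f$. For example, if one constraint is listed twice, then every feasible point is a Mayer-Bliss point. El-Alem observed that the stopping test might never be met, and he raised the problem of avoiding Mayer-Bliss points that are not first-order points.

Later theories for related algorithms have the same limitation. In Byrd, Gilbert, and Nocedal (2000)[7], the gradient of the infeasibility tends to zero, and the outcomes include infeasibility and the loss of linear independence. Curtis, Nocedal, and Wächter (2009)[9] allow rank-deficient Jacobians and obtain optimality when the penalty parameter is bounded. The optimality estimates of Berahas, Curtis, O'Neill, and Robinson (2023)[4] and of O'Neill and Tang (2026)[17] also require that the merit parameter not degenerate. Fritz John points remain among the outcomes in Facchinei, Kungurtsev, Lampariello, and Scutari (2021)[12] and in Li and Milz (2026)[14].

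Algorithms of a different kind do drive the gradient of the Lagrangian to zero without regularity, using possibly unbounded multipliers. Examples are augmented Lagrangian methods (see Birgin and Martínez (2014)[5]) and stabilized SQP methods (see Gill, Kungurtsev, and Robinson (2017)[13] and Yamakawa and Oka (2026)[18]). Andreani, Martínez, and Santos (2016)[2] showed that the Newton-Lagrange method can fail to do so, even when it converges to a minimizer.

In this paper, we determine how large the first-order residual of the class in [11] can remain. The answer is governed by $\tau$, which plays no part in the conclusion of [11]. Under a condition on the multiplier step, we bound the limit inferior of the residual by a quantity that vanishes with $\tau$, and we show that the bound is sharp. Neither feasibility nor boundedness of the penalty parameter is assumed. We are not aware of an earlier bound of this kind. If the iterates approach feasibility, the condition on the multipliers can be replaced by an error bound on the constraints. For bounded iterates and nearly optimal quasi-normal components, it can also be replaced by analyticity of the constraints.

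We also let $\tau$ depend on $\|\nabla C(x)C(x)\|$. This is related to the device in [9] of bounding the normal step by a multiple of that norm. It leads to a necessary and sufficient condition for deleting the Mayer-Bliss alternatives. Some of our proofs apply Łojasiewicz's inequality to the infeasibility, an idea used for augmented Lagrangian methods by Andreani, Martínez, and Svaiter (2010)[3].

We use $l_2$-norms and write $f_k=f(x_k)$, and so on. The Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. The orthogonal projector onto the null space of $\nabla C(x)^T$ is $P(x)$, and the *first-order residual* is

$$p(x)=\|P(x)\nabla f(x)\|=\min_\lambda\|\nabla f(x)+\nabla C(x)\lambda\|.$$

With $^+$ on a matrix denoting the pseudoinverse, we put

$$p_k=p(x_k),\qquad c_k=\|C_k\|,\qquad g_k=\|\nabla C_kC_k\|,\qquad v_k=\|(\nabla C_k^T)^+C_k\|.$$

Sections 2–4 describe the algorithms, the assumptions, and the stationary conditions. The main results are stated in Section 5 and proved in Sections 6–9. Section 10 contains concluding remarks.

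## 2 General Trust-Region-Based Algorithms

An iteration consists of one or more *trials* at the point $x_k$. Each trial has its own radius $\delta$, step $s$, multiplier estimate $\lambda^+$, and penalty parameter $\rho$.

### 2.1 Computing a Trial Step

Fix $\bar\tau\in(0,1)$ and a nondecreasing function $\psi:[0,\infty)\to[0,\bar\tau]$ with $\psi(0)=0$ and $\psi(t)>0$ for $t>0$. Put

$$\tau_k=\psi(g_k),\qquad \tau_\star=\lim_{t\downarrow0}\psi(t).$$

The class of [11] is the case $\psi(t)=\tau$ for all $t>0$. We then say that the *fraction is fixed*, and we have $\tau_\star=\tau$.

The trial step satisfies

$$s=s^n+s^t,\qquad \|s^n\|\le\tau_k\delta,\qquad \nabla C_k^Ts^t=0,\qquad \|s\|\le\delta. \tag{2.1}$$

The bound on $s^n$ is implicit in [11], where Lemma 6.2 depends on it. Let $H_k$ be symmetric, and let the columns of $W_k$ be a basis for the null space of $\nabla C_k^T$. Define $q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\frac12s^TH_ks$ and

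$$N=c_k^2-\|C_k+\nabla C_k^Ts^n\|^2,\qquad T=q_k(s^n)-q_k(s).$$

For constants $r_1,r_2\in(0,1]$ and $K>0$, we impose the three conditions of [11].

- $N$ is at least $r_1$ times the largest decrease of $\|C_k+\nabla C_k^Td\|^2$ from $d=0$ along $-\nabla C_kC_k$, subject to $\|d\|\le\tau_k\delta$. The step giving that decrease is the *Cauchy step*.
- $T$ is at least $r_2$ times the largest decrease of $q_k$ from $s^n$ along $-W_kW_k^T\nabla q_k(s^n)$ inside the trust region.
- $\|s^n\|\le K\|s^{mn}\|$, where $s^{mn}$ is the minimum-norm minimizer of $\|C_k+\nabla C_k^Td\|$ subject to $\|d\|\le\tau_k\delta$.

The last condition implies

$$\|s^n\|\le Kv_k. \tag{2.2}$$

We name three special cases. The component $s^n$ gives a *fraction of the optimal decrease* if $N$ is at least $r_1$ times the decrease obtained by $s^{mn}$. The step is *orthogonal* if $s^n$ lies in the range of $\nabla C_k$ and $s^t$ minimizes $q_k(s^n+s^t)$ subject to (2.1). It is *exact* if, in addition, $s^n=s^{mn}$. Exact steps are those of Byrd and Omojokun.

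### 2.2 Testing the Trial Steps

The merit function is $\Phi(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Put

$$E=(\lambda^+-\lambda_k)^T(C_k+\nabla C_k^Ts),\qquad D=q_k(0)-q_k(s)-E.$$

The actual and predicted reductions are

$$Ared=\Phi(x_k,\lambda_k;\rho)-\Phi(x_k+s,\lambda^+;\rho),\qquad Pred=D+\rho N.$$

Some of our results assume that, for a constant $\Lambda\ge0$, every trial satisfies

$$E\le\Lambda\tau_k\delta. \tag{2.3}$$

This holds with $\Lambda=0$ if the multiplier is fixed, and it holds at any trial that satisfies the linearized constraints. It can always be enforced by shortening the multiplier step $\lambda^+-\lambda_k$. Doing so preserves boundedness, since it only forms convex combinations.

### 2.3 Summary of the Algorithm

**Algorithm 2.1** The Trust-Region Algorithm.

**Step 0.** *(Initialization)* Choose $x_0$, $\lambda_0$, $0<\alpha_1<1<\alpha_2$, $0<\eta_1<\eta_2<1$, $\hat\rho>0$, and $0<\delta_{\min}\le\delta_0\le\delta_{\max}$. Set $\delta=\delta_0$, $\rho=1$, and $k=0$.

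**Step 1.** *(Test for convergence)* If $p_k=g_k=0$, stop.

**Step 2.** *(Compute a trial)* Compute $s$ as in Section 2.1, and choose $\lambda^+$.

**Step 3.** *(Update the penalty parameter)* If $N=0$ and $Pred\le0$, stop. If $Pred<\rho N/2$, set

$$\rho=-2D/N+\hat\rho. \tag{2.4}$$

**Step 4.** *(Evaluate the step)* If $Ared<\eta_1Pred$, set $\delta=\alpha_1\|s\|$ and go to Step 2.

**Step 5.** *(Accept the step)* Set $x_{k+1}=x_k+s$ and $\lambda_{k+1}=\lambda^+$. If $Ared<\eta_2Pred$, replace $\delta$ by $\max\{\delta,\delta_{\min}\}$. Otherwise replace it by $\min\{\delta_{\max},\max\{\delta_{\min},\alpha_2\delta\}\}$. Increase $k$ by one and go to Step 1.

As in the proofs of [11], the value of $\rho$ is carried from each trial to the next. The update (2.4) raises $\rho$ by more than $\hat\rho$. After Step 3 we have $Pred>0$ and

$$Pred\ge\rho N/2. \tag{2.5}$$

We write $s_k$, $\delta_k$, $\rho_k$, $N_k$, and $Ared_k$ for the values at the accepted trial of iteration $k$. Asymptotic statements refer to runs with infinitely many accepted steps. Lemma 6.5 deals with the other runs.

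## 3 General Assumptions

Let $\Omega$ be a convex set containing all iterates and trial points. We assume:

A1) $f$ and $C$ are continuously differentiable on $\Re^n$, and $\nabla f$ and $\nabla C$ are Lipschitz continuous on $\Omega$.

A2) $f$, $\nabla f$, $C$, and $\nabla C$ are bounded on $\Omega$.

A3) The multiplier estimates of all trials are bounded.

A4) $\|H_k\|\le h$ for all $k$.

A5) The singular values of all the matrices $W_k$ lie in an interval $[w_1,w_2]$ with $w_1>0$.

These are the assumptions of [11], with bounded second derivatives relaxed to Lipschitz gradients. Let $L\ge1$ bound $\|\nabla C\|$ and both Lipschitz constants. Let $B$ bound $|\ell_k|$ and the norms of the multipliers, and let $G$ bound $\|\nabla_x\ell_k\|$. We put

$$\Gamma=G+h\delta_{\max},\qquad K_2=\frac{r_2w_1}{2w_2}\min\Big\{\frac{w_1}{w_2},\,1-\bar\tau\Big\}.$$

If $h=0$, a quotient with denominator $h$ is read as $+\infty$.

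## 4 Stationary Points

A point $x$ is a *first-order point* if $p(x)=0$ and $C(x)=0$. We express the four limiting conditions of [11] in our notation, with $\sigma_k=\min_{\|\lambda\|=1}\|\nabla C_k\lambda\|$.

**Definition 4.1** *A subsequence of the iterates satisfies, in the limit,*

- *the first-order conditions if $p_k\to0$ and $c_k\to0$;*
- *the infeasible first-order conditions if $p_k\to0$, $g_k\to0$, and $c_k$ is bounded away from zero;*
- *the feasible Mayer-Bliss conditions if $\min\{p_k,\sigma_k\}\to0$ and $c_k\to0$;*
- *the infeasible Mayer-Bliss conditions if $g_k\to0$ and $c_k$ is bounded away from zero.*

The multipliers that attain $p_k$ may be unbounded. The first of these conditions is therefore the approximate KKT condition studied by Andreani, Haeser, and Martínez (2011)[1]. The limit is a first-order point if $\nabla C$ has constant rank near it, because $P$ is then continuous.

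## 5 Main Results

Our main theorem bounds the residual whichever of the four alternatives occurs.

**Theorem 5.1** *Assume A1–A5. Then $\lim_{k\to\infty}g_k=0$. Suppose also that one of the following holds.*

*(a) Condition (2.3) is satisfied.*

*(b) The fraction is fixed, $c_k\to0$, and $c_k^{3/2}=o(g_k)$.*

*(c) The fraction is fixed, $c_k\to0$, $\{x_k\}$ is bounded, $C$ is real analytic, and every $s^n$ gives a fraction of the optimal decrease.*

*In cases (b) and (c), put $\Lambda=0$. Then, with $\kappa=4(\Gamma+\Lambda)/K_2$,*

$$\liminf_{k\to\infty}p_k\le\max\Big\{\kappa\tau_\star,\ \sqrt{\kappa h\delta_{\max}\tau_\star}\Big\}. \tag{5.1}$$

*If the steps are orthogonal, then also*

$$\liminf_{k\to\infty}\big\{p_k-\tau_\star\|\nabla_x\ell_k\|\big\}\le\Lambda\tau_\star+\tfrac12h\delta_{\max}. \tag{5.2}$$

Case (a) allows inconsistent constraints. Cases (b) and (c) concern the unmodified class with arbitrary bounded multipliers, and (b) includes the error bound $c_k=O(g_k)$. The estimate (5.1) is useful when $\tau_\star$ is small. For $h=\Lambda=0$, the estimate (5.2) is informative for every $\tau_\star<1$.

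The next theorem shows that neither the factor $\tau_\star$ in (5.2) nor the order $\sqrt{\tau_\star}$ in (5.1) can be improved.

**Theorem 5.2** *Let $\tau_\star>0$ and $\delta_0=\delta_{\min}$, the other parameters being arbitrary. Suppose that either $h=0$ and $0<b<\tau_\star$, or $h>0$ and $0<b\le\min\{\frac12,\sqrt{h\tau_\star\delta_{\min}}\}$. Then there is a polynomial problem with $n=3$ and $m=2$ that has the following property.*

*For every $\varepsilon>0$, there is a nonempty open set of starting points from which Algorithm 2.1, with exact steps, $\lambda_k=0$, and $H_k=\nabla^2f=hI$, converges to a feasible point. These runs satisfy A1–A5 and (2.3) with $\Lambda=0$. At all the iterates, and at all points near the limit,*

$$p(x)\ge b-\varepsilon\qquad\text{and}\qquad\big|\,\|\nabla f(x)\|-1\,\big|\le\varepsilon.$$

Together, the two theorems show exactly when the Mayer-Bliss alternatives can be deleted.

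**Corollary 5.3** *Fix $\psi$. The conclusion $\liminf_{k\to\infty}(p_k+g_k)=0$ holds for all runs satisfying A1–A5 and (2.3) if and only if $\tau_\star=0$. In that case, a subsequence satisfies the first-order conditions or the infeasible first-order conditions in the limit.*

The following theorem uses only the hypotheses of [11]. It contains Theorem 5.1 of that paper and narrows its feasible Mayer-Bliss alternative.

**Theorem 5.4** *Assume A1–A5, and let the fraction be fixed. Then $g_k\to0$, and one of the following holds.*

*(i) A subsequence satisfies the first-order conditions in the limit.*

*(ii) $\limsup c_k>0$, and every subsequence on which $c_k$ is bounded away from zero satisfies the infeasible Mayer-Bliss conditions in the limit.*

*(iii) $c_k\to0$, and along a subsequence of infeasible iterates*

$$g_k=O\big(\sqrt{c_k}\,\max\{c_k,v_k\}\big)\qquad\text{and}\qquad\sigma_k=O(c_k^{1/4}).$$

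Our last theorem passes from one subsequence to every limit point.

**Theorem 5.5** *Assume A1–A5, and let $\{x_k\}$ be bounded.*

*(a) Suppose that the fraction is fixed, $c_k\to0$, and $\nabla C$ has constant rank near each limit point. Then $p_k\to0$, and every limit point is a first-order point.*

*(b) Suppose that $C$ is real analytic, (2.3) holds, and $\psi(t)=O(t^\gamma)$ as $t\downarrow0$ for every $\gamma<1$. Then every limit point, feasible or not, is the limit of a subsequence along which $p_k+g_k\to0$.*

*(c) Suppose that $C$ is real analytic, the multiplier is fixed, and $s^n$ is always the Cauchy step. Then every limit point is the limit of a subsequence along which (5.1) holds with $\Lambda=0$. For orthogonal steps, the same is true of (5.2).*

## 6 Intermediate Results

Assumptions A1–A5 are in force throughout Sections 6–8. The constants $K_i$ are positive and do not depend on the iteration or the trial.

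We begin with the standard consequences of the Cauchy conditions; see Conn, Gould, and Toint (2000)[8].

**Lemma 6.1** *Let $K_1=r_1/L^2$ and $\hat p=\|P_k\nabla q_k(s^n)\|$. Every trial satisfies*

$$N\ge K_1g_k\min\{g_k,\tau_k\delta\},\qquad T\ge K_2\,\hat p\,\min\{\hat p/h,\delta\}. \tag{6.1}$$

**Proof:** A step of length $t$ along $-\nabla C_kC_k$ decreases the squared linearized infeasibility by at least $2tg_k-L^2t^2$. Taking $t=\min\{g_k/L^2,\tau_k\delta\}$ gives the first inequality.

Let $\hat p>0$ and $y=\nabla q_k(s^n)$. Along the unit vector in the direction $-W_kW_k^Ty$, the initial rate of decrease of $q_k$ is

$$\frac{\|W_k^Ty\|^2}{\|W_kW_k^Ty\|}\ge\frac{\|W_k^Ty\|}{w_2}\ge\frac{w_1}{w_2}\hat p.$$

Every length $t\le(1-\bar\tau)\delta$ is admissible. The length $t=\min\{w_1\hat p/(w_2h),(1-\bar\tau)\delta\}$ gives a decrease of at least $w_1\hat pt/(2w_2)$. This proves the second inequality. □

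The next lemma compares the gain from the tangential component with the largest possible loss from the quasi-normal component. It involves no singular value of $\nabla C_k$. Define the continuous, strictly increasing function

$$\chi(p)=\frac{K_2p}{4}\min\Big\{1,\frac{p}{h\delta_{\max}}\Big\},\qquad\text{with}\qquad\chi^{-1}(y)=\max\Big\{\frac{4y}{K_2},\sqrt{\frac{4h\delta_{\max}y}{K_2}}\Big\}.$$

**Lemma 6.2** *If a trial satisfies $\|s^n\|\le t\delta$ and $E\le\omega\delta$, where $0\le t<1$, then*

$$D/\delta\ge\chi(p_k)-\Gamma t-\omega. \tag{6.2}$$

*If, in addition, the step is orthogonal and $p_k>t\|\nabla_x\ell_k\|$, then*

$$D/\delta\ge p_k-t\|\nabla_x\ell_k\|-\tfrac12h\delta_{\max}-\omega. \tag{6.3}$$

**Proof:** We have

$$q_k(s^n)-q_k(0)\le\big(G+\tfrac12h\delta_{\max}\big)\|s^n\|. \tag{6.4}$$

Since $P_k\nabla_x\ell_k=P_k\nabla f_k$, we also have $\hat p\ge p_k-ht\delta_{\max}$. If $p_k\ge2ht\delta_{\max}$, then $\hat p\ge p_k/2$, and (6.1) gives $T\ge\chi(p_k)\delta$. Otherwise $\chi(p_k)\le\frac12ht\delta_{\max}$, because $K_2\le1$. Since $T\ge0$, in both cases

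$$T\ge\big(\chi(p_k)-\tfrac12ht\delta_{\max}\big)\delta.$$

Combining this with (6.4) proves (6.2).

For (6.3), write $p_k=\|\nabla_x\ell_k\|\sin\theta$ and $t=\sin\varphi$, where $0\le\varphi<\theta\le\pi/2$. By orthogonality, the step

$$\tilde s=s^n-\delta\cos\varphi\,P_k\nabla_x\ell_k/p_k$$

has norm at most $\delta$, and so $q_k(s)\le q_k(\tilde s)$. Since $s^n$ lies in the range of $\nabla C_k$, we have $\nabla_x\ell_k^Ts^n\le\delta\|\nabla_x\ell_k\|\cos\theta\sin\varphi$. Hence

$$q_k(0)-q_k(s)\ge\delta\|\nabla_x\ell_k\|\sin(\theta-\varphi)-\tfrac12h\delta^2.$$

Now use $\sin(\theta-\varphi)\ge\sin\theta-\sin\varphi$. □

The following lemma estimates the error in the predicted reduction.

**Lemma 6.3** *Every trial satisfies*

$$|Ared-Pred|\le K_3\big[\|s\|^2+\rho(c_k\|s\|^2+\|s\|^4)\big]\le K_4\rho\|s\|^2. \tag{6.5}$$

**Proof:** Let $e=C(x_k+s)-C_k-\nabla C_k^Ts$, so that $\|e\|\le\frac12L\|s\|^2$. Then

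$$Pred-Ared=\big[f(x_k+s)-f_k-\nabla f_k^Ts-\tfrac12s^TH_ks\big]+e^T\lambda^++\rho\big[2(C_k+\nabla C_k^Ts)^Te+\|e\|^2\big].$$

Since $N\ge0$, we have $\|C_k+\nabla C_k^Ts\|\le c_k$, and the first inequality follows. The second holds because $\rho\ge1$ and because $c_k$ and $\|s\|$ are bounded. □

For $\varepsilon>0$, we call a trial *$\varepsilon$-good* if $D\ge\varepsilon\delta$.

**Lemma 6.4** *An $\varepsilon$-good trial leaves $\rho$ unchanged and satisfies $Pred\ge\varepsilon\delta+\rho N$. If it is rejected, then $\|s\|>(1-\eta_1)\varepsilon/(K_4\rho)$, and*

$$\|s\|>(1-\eta_1)\varepsilon/K_3\qquad\text{or}\qquad(1-\eta_1)N<K_3(c_k\|s\|^2+\|s\|^4). \tag{6.6}$$

**Proof:** The first statement follows from $Pred=D+\rho N$. Rejection implies

$$(1-\eta_1)(\varepsilon\|s\|+\rho N)\le(1-\eta_1)Pred<Pred-Ared.$$

Apply the two bounds in (6.5). □

The next lemma shows that the algorithm can fail to leave an iterate only if that iterate is stationary.

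**Lemma 6.5** *If $g_k>0$, then iteration $k$ ends with an accepted step, and all its trials satisfy*

$$\delta\ge K_5\tau_kg_k,\qquad N\ge K_6\tau_k^2g_k^2. \tag{6.7}$$

*The iteration also ends with an accepted step if $g_k=0<p_k$ and either $C_k=0$ or (2.3) holds.*

**Proof:** Let $g_k>0$. Then $N>0$, so Step 3 does not stop. By (2.5), (6.1), and (6.5), a rejected trial satisfies

$$\tfrac12(1-\eta_1)K_1\tau_kg_k\min\{g_k,\|s\|\}<K_4\|s\|^2.$$

Thus $\|s\|$, and hence the next radius, is at least a constant multiple of $\tau_kg_k$. The same is true of the first radius, because it is at least $\delta_{\min}$ and $g_k$ is bounded. This proves the first inequality in (6.7), and (6.1) gives the second. Each rejection reduces the radius by at least the factor $\alpha_1$, so there are only finitely many rejections.

In the remaining case, $s^n=0$ and $E\le0$. By (6.2), all trials are $\chi(p_k)$-good, so Step 3 does not stop. Lemma 6.4 bounds the radii away from zero. □

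## 7 Stationary Points of the Constraints

We first show that $g_k$ tends to zero along the whole sequence. Dividing the merit function by the penalty parameter is a known device; see [7] and Lemma 7.2 of [11].

**Lemma 7.1** *The sequence $V_k=(\ell_k+B)/\rho_k+c_k^2$ is nonincreasing, and $g_k\to0$. Consequently, $\limsup\tau_k\le\tau_\star$.*

**Proof:** Since $\ell_{k+1}+B\ge0$ and $\rho_{k+1}\ge\rho_k$, the inequalities (2.5) and (6.7) give

$$V_k-V_{k+1}\ge\frac{Ared_k}{\rho_k}\ge\frac{\eta_1}{2}N_k\ge\frac{\eta_1K_6}{2}\psi(g_k)^2g_k^2.$$

Since $V_k\ge0$, the right-hand side tends to zero. The function $\psi$ is nondecreasing and positive on $(0,\infty)$, so $g_k\to0$. □

If $\{\rho_k\}$ is unbounded, then $c_k^2$ converges to $V_\star=\lim V_k$. The next lemma shows that the total reduction can be finite even in this case.

**Lemma 7.2** *We have $\sum_kAred_k<\infty$ in each of the following cases.*

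*(i) $\{\rho_k\}$ is bounded.*

*(ii) $\{\rho_k\}$ is unbounded and, for some $a>0$, $|c_k^2-V_\star|=O(\rho_k^{-1-a})$ along the indices with $\rho_k>\rho_{k-1}$.*

**Proof:** In case (i), $\rho_k$ is eventually constant, and the sum telescopes. In case (ii), put

$$\Psi_k=\ell_k+\rho_k(c_k^2-V_\star)=\rho_k(V_k-V_\star)-B\ge-B.$$

Then

$$Ared_k=\Psi_k-\Psi_{k+1}+(\rho_{k+1}-\rho_k)(c_{k+1}^2-V_\star).$$

The last terms are absolutely summable, because $\sum_k(\rho_{k+1}-\rho_k)\rho_{k+1}^{-1-a}\le\int_1^\infty t^{-1-a}\,dt$. □

We shall use the inequality of Łojasiewicz (1963)[15]. It states that if $\phi$ is real analytic near $\bar x$, then there are $\theta\in(0,1)$ and $M_0>0$ such that $|\phi(x)-\phi(\bar x)|^\theta\le M_0\|\nabla\phi(x)\|$ near $\bar x$.

Suppose that $C$ is analytic, $\{x_k\}$ is bounded, and $c_k^2$ converges to a number $\phi_\star$. The function $\phi=\|C\|^2$ equals $\phi_\star$ on the compact set of limit points. Covering this set by finitely many neighborhoods, and increasing $\theta$ and $M_0$ if necessary, we obtain $\theta\in[\frac34,1)$ such that

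$$\big|\,\|C(x)\|^2-\phi_\star\big|^\theta\le M_0\|\nabla C(x)C(x)\| \tag{7.1}$$

on a neighborhood of the set of limit points.

## 8 Stationary Conditions

We call a sequence $\{F_k\}$ a *threshold* for the run if, for every $\varepsilon>0$, there is an $\varepsilon'>0$ with the following property: for all large $k$ with $p_k\ge F_k+\varepsilon$, every trial of iteration $k$ is $\varepsilon'$-good.

The following lemma shows that the residual cannot stay above a threshold. Its second part adapts a standard argument from unconstrained optimization [8].

**Lemma 8.1** *If $\{F_k\}$ is a threshold, then $\liminf(p_k-F_k)\le0$. If also $\sum_kAred_k<\infty$, then every limit point of $\{x_k\}$ is the limit of a subsequence along which $\limsup(p_k-F_k)\le0$.*

**Proof:** Suppose that $p_k\ge F_k+\varepsilon$ for all large $k$. Then all trials are eventually $\varepsilon'$-good. By Lemma 6.4, $\rho_k$ eventually equals a constant $\bar\rho$, and

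$$\delta_k\ge\min\{\delta_{\min},\ \alpha_1(1-\eta_1)\varepsilon'/(K_4\bar\rho)\}.$$

Hence $Ared_k\ge\eta_1\varepsilon'\delta_k$ is bounded away from zero. This contradicts Lemma 7.2(i).

Now suppose that the second statement fails at a limit point $\bar x$. Then there are $r,\varepsilon>0$ such that $p_k\ge F_k+\varepsilon$ for all large $k$ with $\|x_k-\bar x\|\le r$. For all large $k$ of this kind, $Ared_k\ge\eta_1\varepsilon'\|s_k\|$. Choose a large $j$ such that

$$\|x_j-\bar x\|\le r/2\qquad\text{and}\qquad\sum_{k\ge j}Ared_k\le\eta_1\varepsilon'r/2.$$

By induction, all later iterates stay within distance $r$ of $\bar x$. This contradicts the first statement. □

The next lemma is used to construct thresholds.

**Lemma 8.2** *Consider a family of trials whose members at iteration $k$ satisfy $\|s^n\|\le t_k\delta$ and $E\le\omega_k\delta$. Suppose that $\limsup t_k\le t<1$ and $\limsup\omega_k\le\omega$, where $t,\omega\ge0$. Let*

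$$F_k=\chi^{-1}(\Gamma t+\omega)\qquad\text{or, for orthogonal steps,}\qquad F_k=t\|\nabla_x\ell_k\|+\omega+\tfrac12h\delta_{\max}. \tag{8.1}$$

*Then for every $\varepsilon>0$ there is an $\varepsilon'>0$ such that, for all large $k$ with $p_k\ge F_k+\varepsilon$, the members of the family at iteration $k$ are $\varepsilon'$-good.*

**Proof:** For the first choice, use (6.2) with $\varepsilon'=\frac12[\chi(F_k+\varepsilon)-\chi(F_k)]$, which does not depend on $k$. For the second, note that $p_k>t_k\|\nabla_x\ell_k\|$ for large $k$, and use (6.3) with $\varepsilon'=\varepsilon/2$. □

Without (2.3), we know only that $|E|\le2Bc_k$. We must then show that the radii stay much larger than $c_k$. We call a nonnegative sequence $R_k\to0$ *safe* if, for every $\varepsilon>0$ and all large $k$, every $\varepsilon$-good trial of iteration $k$ with $\|s\|\le R_k$ is accepted. We take $R_k=0$ when $c_k=0$.

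**Lemma 8.3** *Let the fraction be fixed, and let $c_k\to0$.*

*(i) The sequence $R_k=\beta g_k/\sqrt{c_k}$ is safe for some $\beta>0$.*

*(ii) In case (c) of Theorem 5.1, the sequence $R_k=\beta c_k^{\vartheta}$ is safe for some $\beta>0$ and $\vartheta\in[\frac12,1)$.*

**Proof:** Take $\beta\le1$, and take $k$ so large that $c_k\le1$. Since $g_k\le Lc_k$, in both cases $R_k^2\le L^2c_k$, and so $R_k\to0$. Suppose that an $\varepsilon$-good trial with $\|s\|\le R_k$ is rejected. Then $s\ne0$ by (6.5). For large $k$, the first alternative in (6.6) is impossible. Hence

$$N<K_7c_k\|s\|^2,\qquad K_7=K_3(1+L^2)/(1-\eta_1). \tag{8.2}$$

(i) We have $c_k\|s\|^2\le\beta g_k^2$ and $c_k\|s\|^2\le\beta g_k\|s\|$. By (6.1), it follows that $c_k\|s\|^2\le\beta N/(\tau K_1)$. This contradicts (8.2) if $\beta\le\tau K_1/K_7$.

(ii) Take $\theta$ from (7.1), with $\phi_\star=0$, and put $\vartheta=2\theta-1$. Let $R=\tau\|s\|\le\tau\delta$. For $\|d\|\le R$, the fraction of optimal decrease and (8.2) give

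$$c_k-\|C_k+\nabla C_k^Td\|\le\frac{N}{r_1c_k}\le\frac{K_7R^2}{r_1\tau^2}.$$

The Jacobian of $C$ is Lipschitz continuous on bounded sets. Hence there is an $M>0$, independent of $k$ and $\beta$, such that

$$\|C(x_k+d)\|\ge c_k-MR^2\qquad\text{for all }\|d\|\le R.$$

If $M\beta^2\le\frac12$, the right-hand side is at least $c_k/2$.

Let $\bar d$ minimize $\|C(x_k+d)\|+2M\|d\|^2$ over $\|d\|\le R$. On the boundary this function is at least $c_k+MR^2$, while at $d=0$ it equals $c_k$. Therefore $\bar d$ is an interior point, and $y=x_k+\bar d$ satisfies

$$\frac{\|\nabla C(y)C(y)\|}{\|C(y)\|}=4M\|\bar d\|\le4M\beta c_k^\vartheta.$$

For large $k$, (7.1) applies at $y$. It bounds the left-hand side below by $\|C(y)\|^\vartheta/M_0\ge(c_k/2)^\vartheta/M_0$. This is a contradiction for sufficiently small $\beta$. □

**Lemma 8.4** *Let the fraction be fixed, let $c_k\to0$, and let $\{R_k\}$ be safe with $c_k=o(R_k)$. Then the sequences (8.1) with $t=\tau$ and $\omega=0$ are thresholds. If also $v_k=o(R_k)$, then $F_k=0$ is a threshold.*

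**Proof:** Consider the family of trials with $\delta\ge\alpha_1R_k$. If $c_k=0$, then $s^n=0$ and $E=0$. Otherwise, for large $k$, the members of the family satisfy

$$\frac E\delta\le\frac{2Bc_k}{\alpha_1R_k},\qquad\frac{\|s^n\|}{\delta}\le\min\Big\{\tau,\frac{Kv_k}{\alpha_1R_k}\Big\},$$

by (2.1) and (2.2). Thus Lemma 8.2 applies with $\omega=0$ and $t=\tau$. If $v_k=o(R_k)$, it also applies with $t=0$.

Let $k$ be large, with $p_k\ge F_k+\varepsilon$. The first trial belongs to the family, because $R_k\to0$. Any member of the family is $\varepsilon'$-good. If it is rejected, then $\|s\|>R_k$, because $\{R_k\}$ is safe, and so the next trial also belongs to the family. By induction, all trials of the iteration are $\varepsilon'$-good. □

We can now prove the convergence theorems.

**Proof of Theorem 5.1:** Lemma 7.1 gives $g_k\to0$. In case (a), apply Lemma 8.2 to the family of all trials, with $t_k=\tau_k$ and $\omega_k=\Lambda\tau_k$. It shows that the sequences (8.1) with $t=\tau_\star$ and $\omega=\Lambda\tau_\star$ are thresholds. In cases (b) and (c), the corresponding safe sequence of Lemma 8.3 satisfies $c_k=o(R_k)$. Lemma 8.4 then gives the same conclusion with $\Lambda=0$. Now (5.1) and (5.2) follow from Lemma 8.1 and the formula for $\chi^{-1}$. □

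**Proof of Theorem 5.4:** By Lemma 7.1, alternative (ii) holds unless $c_k\to0$. Assume that $c_k\to0$. If

$$\sqrt{c_k}\,\max\{c_k,v_k\}=o(g_k), \tag{8.3}$$

then zero is a threshold, by Lemmas 8.3(i) and 8.4. Lemma 8.1 then gives (i).

If (8.3) fails, there is an $M>0$ such that $g_k<M\sqrt{c_k}\max\{c_k,v_k\}$ along a subsequence, whose members are necessarily infeasible. Whenever $\sigma_k>0$, we have $g_k\ge\sigma_kc_k$ and $\max\{c_k,v_k\}\le Lc_k/\sigma_k$. Hence $\sigma_k^2\le ML\sqrt{c_k}$ along this subsequence, which proves (iii). □

**Proof of Theorem 5.5:** In each case we verify that $\sum_kAred_k<\infty$, and then we apply Lemma 8.1. By Lemma 7.2(i), we may assume for this verification that $\{\rho_k\}$ is unbounded. If $\rho_k>\rho_{k-1}$, then $g_k>0$ and $\rho_k$ is given by (2.4) at some trial of iteration $k$. By (6.4) and $T\ge0$, that trial satisfies

$$\rho_k\le\hat\rho+2(\Gamma\|s^n\|+E)/N. \tag{8.4}$$

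(a) Let $\bar x$ be a limit point. Near $\bar x$, the positive singular values of $\nabla C$ are bounded away from zero. By the constant rank theorem, $C$ maps a neighborhood of $\bar x$ onto a $C^1$ submanifold through $0$, whose tangent space at $C(x)$ is the range of $\nabla C(x)^T$. The component of $C(x)$ orthogonal to this range is therefore $o(\|C(x)\|)$ as $x\to\bar x$. These facts and the compactness of the set of limit points give

$$v_k=O(c_k),\qquad c_k=O(g_k).$$

Thus (8.3) holds, and zero is a threshold.

In (8.4), the numerator is $O(c_k)$ by (2.2), and $N$ is at least a constant multiple of $c_k^2$ by (6.7). Hence $c_k^2=O(\rho_k^{-2})$ along the indices with $\rho_k>\rho_{k-1}$. Lemma 7.2(ii) applies with $V_\star=0$. By Lemma 8.1 and the continuity of $p$ near $\bar x$, we have $p(\bar x)=0$. Since this holds at every limit point, $p_k\to0$.

(b) Here $\tau_\star=0$, so zero is a threshold by the proof of Theorem 5.1. Take $\theta$ from (7.1), with $\phi_\star=V_\star$, and choose $\gamma<1$ such that $\theta(2-\gamma)<1$. When $\rho_k>\rho_{k-1}$, the inequalities (8.4), (2.3), and (6.1) give

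$$\rho_k\le\hat\rho+\frac{2(\Gamma+\Lambda)}{K_1}\max\Big\{\frac1{g_k},\frac{\psi(g_k)\delta_{\max}}{g_k^2}\Big\}=O(g_k^{\gamma-2}).$$

Along these indices, (7.1) yields

$$|c_k^2-V_\star|=O(g_k^{1/\theta})=O\big(\rho_k^{-1/(\theta(2-\gamma))}\big).$$

Lemma 7.2(ii) applies, and Lemmas 8.1 and 7.1 give the result.

(c) Here $E=0$, so the sequences (8.1) with $t=\tau_\star$ and $\omega=0$ are thresholds. The Cauchy step satisfies $N\ge g_k\|s^n\|$. Hence (8.4) gives $\rho_k=O(1/g_k)$ when $\rho_k>\rho_{k-1}$. By (7.1), $|c_k^2-V_\star|=O(\rho_k^{-1/\theta})$ along these indices. Apply Lemmas 7.2(ii) and 8.1. □

## 9 Sharpness of the Results

### 9.1 The Bounds Are Attained

**Proof of Theorem 5.2:** Write $x=(\xi_1,\xi_2,\xi_3)^T$, and put $a=\sqrt{1-b^2}$, $\bar x=(0,\delta_{\max}+1,0)^T$, and $u=\xi_1-\xi_3^2$. Consider

$$f(x)=a\xi_2+b\xi_3+\tfrac h2\|x-\bar x\|^2,\qquad C(x)=(u,\ u^2\xi_2)^T. \tag{9.1}$$

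The feasible set is the smooth surface $u=0$. We shall need the constant

$$\Theta=a\tau_\star\delta_{\min}-\max\Big\{bt-\tfrac h2t^2:\ 0\le t\le\delta_{\min}\sqrt{1-\tau_\star^2}\Big\}.$$

It is positive. Indeed, if $h=0$, then $b<\tau_\star$ gives $a\tau_\star>b\sqrt{1-\tau_\star^2}$. If $h>0$, then $\Theta\ge a\tau_\star\delta_{\min}-b^2/(2h)\ge(a-\frac12)\tau_\star\delta_{\min}>0$.

Let $U$ be the closed ball of radius $r\le\frac12$ about $\bar x$. We analyze one iteration that starts at a point $x\in U$ with $u\ne0$, with first radius $\delta_{\min}$ and any $\rho\ge1$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $r\to0$, and they are uniform in $x$, $\rho$, and the trial. We take $r$ sufficiently small throughout. Write $c=\|C(x)\|$, and let $u_+$ and $c_+$ be the values of $u$ and $\|C\|$ at $x+s$.

Put $\gamma=\|\nabla u\|$ and $z=(2\xi_3,0,1)^T/\gamma$. Since $u\ne0$, the range of $\nabla C(x)$ is spanned by the orthogonal vectors $\nabla u$ and $e_2=(0,1,0)^T$, and the null space of $\nabla C(x)^T$ is spanned by $z$. We have

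$$\gamma=1+o(1),\qquad c=|u|(1+o(1)),\qquad\tau_k=\tau_\star+o(1),\qquad p(x)=z^T\nabla f=b+o(1).$$

*Step 1: The form of a trial.* Let $\mu=\sqrt{1-\eta_1}/4$, and consider a trial with

$$\delta\ge\alpha_1\sqrt{\mu|u|}. \tag{9.2}$$

Then $|u|=o(\delta)$. Put $\nu=\tau_k\delta$, and write $s^n=w\nabla u/\gamma^2+ye_2$. The components of the linearized constraints are

$$\zeta_1=u+w,\qquad\zeta_2=u^2(y-\xi_2)+2u\xi_2\zeta_1.$$

The choice $w=-u$, $y=0$ is admissible and gives $\|\zeta\|=u^2\xi_2$. The minimizer therefore satisfies

$$|\zeta_1|\le u^2\xi_2,\qquad N\ge c^2-u^4\xi_2^2=u^2. \tag{9.3}$$

The unconstrained minimizer is $w=-u$, $y=\xi_2$. It is not admissible, since $\xi_2>\delta_{\max}$, and so $\|s^n\|=\nu$. Moreover, $\zeta_2=u^2(y-\xi')$, where $\xi'=\xi_2(1-2\zeta_1/u)>0$ by (9.3). If $y$ were negative, changing its sign would reduce $|\zeta_2|$. Hence $y\ge0$. Since $w=O(|u|)$, we obtain

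$$s^n=\nu e_2+O(|u|).$$

The tangential component is $s^t=-tz$, where

$$t=\min\Big\{\delta\sqrt{1-\tau_k^2},\ p(x)/h\Big\}.$$

In particular, $\delta=O(t)$. The third component of $s$ is thus $s_3=-t(1+o(1))$. Since $\zeta_1=O(u^2)=o(t^2)$, we have

$$u_+=\zeta_1-s_3^2=-t^2(1+o(1))\ne0. \tag{9.4}$$

*Step 2: All trials satisfy (9.2).* The first trial does. The model of $f$ is exact and the multiplier is zero, so

$$Ared=D+\rho(c^2-c_+^2)\ge Pred-\rho c_+^2. \tag{9.5}$$

Suppose that a trial satisfies (9.2) and $\|s\|^2\le\mu|u|$. By (9.4), $|u_+|\le2\mu|u|$. Then (9.3) gives

$$c_+^2\le2u_+^2\le\tfrac12(1-\eta_1)u^2\le\tfrac12(1-\eta_1)N.$$

By (2.5) and (9.5), this trial is accepted. A rejected trial therefore has $\|s\|>\sqrt{\mu|u|}$, and the next trial again satisfies (9.2). In particular, the iteration ends with an accepted step.

*Step 3: The first trial makes $\rho$ large.* For $\delta=\delta_{\min}$, Step 1 gives

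$$-D=\nabla f^Ts^n+\tfrac h2\nu^2-\big(p(x)t-\tfrac h2t^2\big)\ge\Theta+o(1)\ge\Theta/2.$$

By (2.5), $\rho N\ge-2D$ after the penalty update. Since $N\le c^2$, we have $\rho\ge\Theta/c^2$ for the rest of the iteration.

*Step 4: The accepted trial.* Every trial satisfies $D\le\|\nabla f\|\delta\le2\delta$. By (9.3), (9.5), and Step 3, acceptance implies

$$c_+^2\le c^2-\eta_1N+(1-\eta_1)D/\rho\le c^2-\eta_1u^2+2\delta c^2/\Theta. \tag{9.6}$$

Since $\delta\le\delta_{\max}$, this gives $|u_+|\le c_+=O(c)$. Then (9.4) and $\delta=O(t)$ give $\delta=O(\sqrt c)=o(1)$. Returning to (9.6), we conclude that, for a constant $M$,

$$c_+^2\le(1-\eta_1/2)c^2,\qquad\|s\|\le M\sqrt c,\qquad u_+\ne0.$$

Since $\alpha_2\delta\le\delta_{\min}$, the next iteration again starts with the radius $\delta_{\min}$.

*Step 5: Conclusion.* Fix $r$ small enough for Steps 1–4. Consider the starting points with $u(x_0)\ne0$ and

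$$\|x_0-\bar x\|+M\sqrt{\|C(x_0)\|}\,\sum_{k\ge0}(1-\eta_1/2)^{k/4}<r/2.$$

They form a nonempty open set. By induction, the iterates from such a point stay within distance $r/2$ of $\bar x$ and converge to a feasible point. All trial points lie in a fixed ball, so A1–A5 hold with $W_k=z$.

At every point of $U$, feasible or not, the unit vector $z$ lies in the null space of $\nabla C^T$. Hence $p(x)\ge z^T\nabla f(x)=b+o(1)$ on $U$. Also $\|\nabla f\|=1+o(1)$ there. Taking $r$ small enough in terms of $\varepsilon$ completes the proof. □

In these runs $g_k\ge|u(x_k)|\ge c_k/2$. For a fixed fraction, they therefore fall under all three cases of Theorem 5.1.

**Proof of Corollary 5.3:** If $\tau_\star=0$, apply Theorem 5.1(a). Then pass to a further subsequence along which $c_k$ converges. If $\tau_\star>0$, apply Theorem 5.2 with $h=0$ and $\varepsilon<b$. □

### 9.2 The Condition on the Multipliers

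The following example shows that (2.3) cannot be omitted from Theorem 5.1(a), even when $\tau_\star=0$.

**Example 9.1** In $\Re^3$, let $f(x)=\frac12\xi_2^2$ and $C(x)=(\xi_1,1)^T$. Take any $\psi$, and let $H_k=0$, $\delta_{\min}=\delta_{\max}=1$, $a=1-\bar\tau$, and $x_0=(1,a/2,0)^T$. Let $s^n$ be half of the Cauchy step, and let $s^t=-2\xi_2e_2$. These steps satisfy the conditions of Section 2.1 with $r_1=\frac12$, $r_2=a$, and $K=1$. They preserve $\xi_1>0$ and $|\xi_2|=a/2$, so $N>0$ at every iteration.

Let $\lambda_k=(0,(-1)^kM)^T$, where $M=1/(1-\eta_1)$. Then $D=a^2/2\pm2M$ and $Pred-Ared=a^2/2$. If $D>0$, then $Pred\ge D$. If $D<0$, then (2.5) gives $Pred\ge\rho N/2\ge-D$. In both cases,

$$(1-\eta_1)Pred\ge(1-\eta_1)(2M-\tfrac12)>a^2/2.$$

Thus every step is accepted. Assumptions A1–A5 hold, but $p_k=(1-\bar\tau)/2$ for all $k$.

## 10 Summary and Concluding Remarks

We have bounded the first-order residual of the Dennis, El-Alem, and Maciel class without assuming regularity. Under A1–A5 and (2.3), the limit inferior of the residual is controlled by the fraction of the trust region given to the quasi-normal component. The order of the general bound is best possible, and so is its constant for orthogonal steps with linear models and fixed multipliers.

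This gives an answer to the problem raised in Section 9 of [11]. If (2.3) is enforced and $\tau_\star=0$, then Corollary 5.3 and Lemma 6.5 show that the stopping test $\|W_k^T\nabla_x\ell_k\|+\|\nabla C_kC_k\|\le\varepsilon_{tol}$ of [11] is met after finitely many iterations, for every $\varepsilon_{tol}>0$. By Theorem 5.2, no fixed fraction has this property.

One suitable choice is $\psi(t)=\min\{\bar\tau,\ t\log(e+1/t)\}$, which also satisfies the hypothesis of Theorem 5.5(b). Near a feasible point at which the constraint gradients are linearly independent, we have $v_k=O(g_k)$, while $\psi(t)/t\to\infty$ as $t\downarrow0$. The full normal step is then admissible at the first trial of each iteration, and it satisfies (2.3) automatically.

When $\tau_\star=0$, our general conclusion is that the residual vanishes along a subsequence. The associated multipliers may be unbounded, so the limit need not be a first-order point. Some such qualification is unavoidable, because without regularity even a minimizer need not be a first-order point.

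## References

[1] R. ANDREANI, G. HAESER, and J. M. MARTÍNEZ. On sequential optimality conditions for smooth constrained optimization. *Optimization*, 60:627–641, 2011.

[2] R. ANDREANI, J. M. MARTÍNEZ, and L. T. SANTOS. Newton's method may fail to recognize proximity to optimal points in constrained optimization. *Math. Prog.*, 160:547–555, 2016.

[3] R. ANDREANI, J. M. MARTÍNEZ, and B. F. SVAITER. A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM J. Optim.*, 20:3533–3554, 2010.

[4] A. S. BERAHAS, F. E. CURTIS, M. J. O'NEILL, and D. P. ROBINSON. A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians. arXiv:2106.13015, revised 2023.

[5] E. G. BIRGIN and J. M. MARTÍNEZ. *Practical Augmented Lagrangian Methods for Constrained Optimization*. SIAM, Philadelphia, 2014.

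[6] R. H. BYRD. Robust trust region methods for nonlinearly constrained optimization. Talk at the SIAM Conference on Optimization, Houston, 1987.

[7] R. H. BYRD, J. C. GILBERT, and J. NOCEDAL. A trust region method based on interior point techniques for nonlinear programming. *Math. Prog.*, 89:149–185, 2000.

[8] A. R. CONN, N. I. M. GOULD, and PH. L. TOINT. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

[9] F. E. CURTIS, J. NOCEDAL, and A. WÄCHTER. A matrix-free algorithm for equality constrained optimization problems with rank-deficient Jacobians. *SIAM J. Optim.*, 20:1224–1249, 2009.

[10] J. E. DENNIS Jr., M. EL-ALEM, and M. C. MACIEL. A global convergence theory for general trust-region-based algorithms for equality constrained optimization. *SIAM J. Optim.*, 7:177–207, 1997.

[11] M. EL-ALEM. A global convergence theory for a general class of trust-region-based algorithms for constrained optimization without assuming regularity. Report CRPC-TR96655, Rice University, revised December 1997.

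[12] F. FACCHINEI, V. KUNGURTSEV, L. LAMPARIELLO, and G. SCUTARI. Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity. *Math. Oper. Res.*, 46:595–627, 2021.

[13] P. E. GILL, V. KUNGURTSEV, and D. P. ROBINSON. A stabilized SQP method: global convergence. *IMA J. Numer. Anal.*, 37:407–443, 2017.

[14] D. LI and J. MILZ. A feasible-direction-type method for nonconvex optimization with infeasible starts. arXiv:2610.38842, 2026.

[15] S. ŁOJASIEWICZ. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, pages 87–89. CNRS, Paris, 1963.

[16] E. O. OMOJOKUN. *Trust region strategies for optimization with nonlinear equality and inequality constraints*. PhD thesis, University of Colorado, Boulder, 1989.

[17] M. J. O'NEILL and A. TANG. Complexity of an inexact stochastic SQP algorithm for equality constrained optimization. arXiv:2604.14351, 2026.

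[18] Y. YAMAKAWA and M. OKA. A stabilized sequential quadratic programming method for degenerate nonlinear optimization problems on Riemannian manifolds. arXiv:2608.13298, 2026.
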